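# Construction of compressed sensing matrices and binary codes from disjunct matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary matrix with constant column weight and coherence below $1/d$ is $d$ disjunct. This paper proves a converse. Let a $t\times n$ matrix be $d$ disjunct, with $d\ge2$ and $n\ge 2et$, and put $J=18+2\log_2\bigl(1+t\ln d/(d^2\ln n)\bigr)$. By deleting columns and changing some ones to zeros, we obtain a constant weight sensing matrix with at least $n/(4J)$ columns and coherence below $4J/d$. Here $J=O(\ln\ln d)$ whenever $t=O(d^2\ln n)$. We also turn constant weight sensing matrices into binary error-correcting codes.

For fixed large $d$ and $n\to\infty$, it follows that the optimal rates of disjunct matrices, of disjunct and inclusive matrices with a majority margin, and of constant weight sensing matrices contain the same power of $\ln d$. If the Gilbert–Varshamov bound for low-rate binary codes is tight up to a constant factor, which is unproved, then random matrices are optimal up to a constant in the last two classes and up to $O((\ln\ln d)^2)$ in the first.

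**Keywords** compressed sensing matrix, coherence, disjunct matrix, inclusive matrix, Gilbert–Varshamov bound

## 1 Introduction

In compressed sensing (CS), a signal $x\in\mathbb R^n$ with at most $k$ nonzero entries is to be recovered from $\Phi x$, where $\Phi$ is a $t\times n$ matrix. If $\Phi$ has columns $a_1,\dots,a_n$, its coherence is
$$\mu(\Phi)=\max_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\,\|a_j\|}.$$
After the columns are normalized, the restricted isometry constant [2] of order $k$ is at most $(k-1)\mu(\Phi)$. DeVore's construction [3] and the constructions from finite geometry, such as [1,5], rest on this estimate. Explicit matrices with general entries can go beyond it [4], but our subject is binary matrices.

We identify a column of a binary matrix with the set of rows in which it has a one. The matrix is *$(d,z)$ disjunct*, respectively *$(d,y)$ inclusive*, if for every column $A$ and every union $U$ of at most $d$ other columns
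$$|A\setminus U|\ge z,\qquad\text{respectively}\qquad |A\cap U|\le y .$$
A $(d,1)$ disjunct matrix is called *$d$ disjunct*. These matrices are the standard pooling designs for nonadaptive group testing.

We call a matrix *$d$ majority* if it is $(d,z)$ disjunct and $(d,y)$ inclusive for some $z>y$. This is the condition that Gao, Tong and Zhang [1] use for fast sparse recovery. It also occurs in group testing with inhibitors [8,9] and in one-bit CS [10].

Kautz and Singleton [6] observed that constant column weight and coherence below $1/d$ imply that a matrix is $d$ disjunct. The designs of Porat and Rothschild [7] are obtained in this way. Gao, Tong and Zhang studied the coherence, the disjunct property and the inclusive property separately, for a matrix from singular pseudo-symplectic space. Their work suggests a general question: *are these three properties really different, or does every good pooling design contain a good sensing matrix?*

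To make the question precise, let
$$R_D(d)=\limsup_{t\to\infty}\frac{\ln n(t)}{t},$$
where $n(t)$ is the largest number of columns of a $d$ disjunct matrix with $t$ rows. Define $R_M(d)$ in the same way for $d$ majority matrices, and $R_C(d)$ for binary matrices with constant column weight and coherence below $1/d$. Each of the three rates satisfies
$$\frac{c}{d^2}\le R(d)\le \frac{C\ln d}{d^2}\qquad(d\ge2).\tag{1}$$
The lower bound comes from random matrices. The upper bound is due to D'yachkov and Rykov [11]; see also [12,13]. The gap has been open since 1982, and a logarithmic gap also remains in the recent work of Mizunuma and Fujiwara [9] on inclusive matrices.

A converse to the Kautz–Singleton implication is given in [6] under a special assumption on the overlaps. The only general converse we know follows by comparing the two sides of (1). It reads $R_D(d)\le R_C(\lfloor c'd/\sqrt{\ln d}\rfloor)$, so it loses the whole gap.

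Binary codes have a similar gap. Let $B(\varepsilon)$ be the optimal asymptotic rate, in natural logarithms, of binary codes with relative distance at least $(1-\varepsilon)/2$. The Gilbert–Varshamov bound and the linear programming bound [15] give
$$\varepsilon^2/2\le B(\varepsilon)=O\bigl(\varepsilon^2\ln(1/\varepsilon)\bigr)\qquad(\varepsilon\to0).$$
A conjecture attributed to Goppa says that the binary Gilbert–Varshamov bound is asymptotically exact (see [16]). As far as we know, even its consequence $B(\varepsilon)=O(\varepsilon^2)$ is open.

We prove the following.

1. Every disjunct matrix with $d\ge2$ and $n\ge2et$ contains a sensing matrix as described in the abstract (Theorem 1). For large $d$ this gives
$$R_C(2d)\le R_M(d)\le R_C(d)\le R_D(d)\le R_C\bigl(\lfloor c'd/\ln\ln d\rfloor\bigr).$$
2. Constant weight sensing matrices give binary codes (Theorem 3). So if $R_D(d)\ge(\ln d)^\beta/d^2$ for some $\beta>0$ and infinitely many $d$, then binary codes exceed the Gilbert–Varshamov rate by a factor $(\ln(1/\varepsilon))^{\beta-o(1)}$ along a sequence $\varepsilon\to0$ (Theorem 4).
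3. If $B(\varepsilon)=O(\varepsilon^2)$, the gap in (1) closes for $R_C$ and $R_M$, and shrinks to $O((\ln\ln d)^2)$ for $R_D$. Under a hypothesis on constant weight codes it closes for $R_D$ as well (Theorem 5).

Only the third item depends on unproved hypotheses. We do not close the gap in (1) unconditionally.

Several ingredients are classical: counting own subsets [13,14], greedy covering [17], Johnson's bound [20], and concatenation with the Hadamard code [19]. The selection of rows in Theorem 3 is a variant of Broder's min-wise sampling [18]. Two points are new, to our knowledge. First, for a constant fraction of the columns, at least $d/2$ steps of the greedy cover occur on only $J$ dyadic scales, however large $n$ is. Second, random signs can be confined to a small part of each codeword, so that an advantage over random matrices survives the passage to codes.

## 2 Preliminaries

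If all columns have weight $w$, the coherence is $\max|A\cap B|/w$, taken over pairs of different columns.

The *greedy sequence* of a column $A$ is defined by $U_0=A$ and $U_{i+1}=U_i\setminus B_i$, where $B_i$ is a column other than $A$ that maximizes $|U_i\cap B_i|$. Write $\lambda_i=|U_i\cap B_i|$. Then
$$\lambda_0\ge\lambda_1\ge\cdots,\qquad |U_i\cap B|\le\lambda_i\quad\text{for every column }B\ne A.\tag{2}$$

**Lemma 1** [20] Suppose $N$ subsets of $\{1,\dots,t\}$ have size $w\ge1$ and pairwise intersections at most $w^2/(2t)$. Then $N\le 2t/w$.

**Proof** Let $e_i$ be the number of the sets that contain $i$. Then
$$\frac{(Nw)^2}{t}\le\sum_i e_i^2\le Nw+\frac{N^2w^2}{2t}.\qquad\square$$

A subset of a column is an *own subset* if it lies in no other column.

**Lemma 2** [13,14] For $1\le\ell\le t$, at most $(et/\ell)^\ell$ columns of a binary matrix with $t$ rows have an own subset of size at most $\ell$.

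**Proof** An own subset determines its column, and $\sum_{i\le\ell}\binom ti\le(et/\ell)^\ell$. $\square$

We also treat the complex model of [8,9]. Given $r+d$ different columns, let $X$ be the intersection of the first $r$ and let $U$ be the union of the other $d$. A matrix is *$(d;r)$ disjunct* if $X\setminus U$ is always nonempty. It is *$(d;r)$ majority* if there are $z>y$ such that always $|X\setminus U|\ge z$ and $|X\cap U|\le y$. Denote the corresponding rates by $R_D(d;r)$ and $R_M(d;r)$. For $r=1$ they are $R_D(d)$ and $R_M(d)$.

The following random bound is standard; compare [9].

**Lemma 3** For $d,r\ge1$,
$$R_D(d;r)\ge R_M(d;r)\ge\frac{1}{24(d+r)(4d)^r}.$$

**Proof** Let the entries be independent and equal to one with probability $p=1/(4d)$. Put $a=tp^r$. The binomial variables $|X\setminus U|$ and $|X\cap U|$ have means at least $3a/4$ and at most $a/4$. By Chernoff's inequality, each of the events $|X\setminus U|\le a/2$ and $|X\cap U|\ge a/2$ has probability at most $e^{-a/24}$. Hence a $(d;r)$ majority matrix exists whenever $2n^{d+r}e^{-a/24}<1$. $\square$

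## 3 The construction

Let $M$ be a $d$ disjunct $t\times n$ matrix with $d\ge2$ and $n\ge2et$. Put
$$\kappa=\frac{t\ln d}{d^2\ln n},\qquad J=18+2\log_2(1+\kappa).\tag{3}$$
Thus $\kappa$ compares $t$ with the order of the D'yachkov–Rykov bound.

Let $\ell$ be the largest integer in $[1,t]$ with $(et/\ell)^\ell\le n/2$. It exists because $n\ge2et$. The columns are distinct, so $n\le2^t$ and therefore $\ell<t$. Define the set of scales
$$W=\Bigl\{w\in\{1,2,4,\dots\}:\ \frac{d\ell}{8}<w<\frac{32t}{d}\Bigr\}.$$

**Lemma 4** $|W|\le J$.

**Proof** Put $K=t/(d^2\ell)$. The endpoints in the definition of $W$ have ratio $256K$, so $|W|\le9+\log_2\max\{1,K\}$. We may thus assume $K\ge1$. By the maximality of $\ell$,
$$2\ell\ln(eKd^2)\ge(\ell+1)\ln\frac{et}{\ell+1}>\ln\frac n2\ge\frac12\ln n.$$
Since $\ln(eK)\le2\sqrt K$ and $d\ge2$, this gives
$$K<4\kappa\Bigl(2+\frac{\ln(eK)}{\ln d}\Bigr)\le20\kappa\sqrt K .$$
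Hence $K<400\kappa^2$, and the lemma follows. $\square$

**Lemma 5** There is a set $\mathcal G$ of at least $n/4$ columns with the following property. For each $A\in\mathcal G$ and each $w\in W$ with $w\le|A|$, there are a $w$-subset $A^w\subseteq A$ and a number $\mu_w(A)\in(0,1]$ such that
$$|A^w\cap B|\le\mu_w(A)\,w\quad\text{for every column }B\ne A,\tag{4}$$
and
$$\sum_{w\in W,\ w\le|A|}\frac1{\mu_w(A)}>\frac d4.\tag{5}$$

**Proof** By Lemma 2, at least $n/2$ columns have no own subset of size at most $\ell$. We consider only these columns. The greedy sequence of such a column $A$ satisfies
$$\lambda_i\ge\min\{\ell,|U_i|\}.\tag{6}$$
It therefore reaches the empty set, where we stop it. As $M$ is $d$ disjunct, it takes at least $d+1$ steps. In particular $d<t$.

For every power of two $w\le|A|$, let $i(w)$ be the last index with $|U_{i(w)}|\ge w$. Choose a $w$-subset $A^w$ of $U_{i(w)}$ and put
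$$\mu_w(A)=\min\{1,\lambda_{i(w)}/w\}.$$
Then (4) holds for all these $w$, by (2).

Say that step $i$ has scale $w$ if $w\le|U_i|<2w$. The steps of scale $w$ are consecutive, and each removes at least $\lambda_{i(w)}$ elements. If there are $s_w$ of them, then $(s_w-1)\lambda_{i(w)}<w$. Hence
$$s_w\le 2/\mu_w(A).\tag{7}$$
We now bound the number of steps whose scale is outside $W$.

If a step has scale $w\le d\ell/8$, then $|U_i|<d\ell/4$. By (6) there are at most $\lceil d/4\rceil$ such steps.

Next let $w\ge32t/d$. Call $A$ exceptional at $w$ if $w\le|A|$ and $\mu_w(A)\le w/(2t)$. By (4), the sets $A^w$ of the columns exceptional at $w$ satisfy the hypothesis of Lemma 1, so there are at most $2t/w$ such columns. Summing over the powers of two $w\ge32t/d$, we find at most $d/8$ exceptional columns in all. Remove them and let $\mathcal G$ be the remaining set. Then $|\mathcal G|\ge n/2-d/8\ge n/4$.

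For $A\in\mathcal G$, (7) shows that the number of steps of scale at least $32t/d$ is at most
$$\sum_{w\ge32t/d}\frac{4t}{w}\le\frac d4,$$
where the sum is again over powers of two. So at least $d+1-\lceil d/4\rceil-d/4>d/2$ steps have their scale in $W$. Together with (7), this gives (5). $\square$

**Theorem 1** Let $M$ be a $d$ disjunct $t\times n$ matrix with $d\ge2$ and $n\ge2et$, and let $J$ be given by (3). By deleting columns of $M$ and changing some ones to zeros, one obtains a $t\times n'$ matrix $\Phi$ with constant nonzero column weight such that
$$n'\ge\frac{n}{4J},\qquad\mu(\Phi)<\frac{4J}{d}.$$
In particular, as $d\to\infty$, we have $J=O(\ln\ln d)$ if $t=O(d^2\ln n)$, and $J=O(1)$ if $t=O(d^2\ln n/\ln d)$.

**Proof** By (5) and Lemma 4, every $A\in\mathcal G$ has a scale $w\in W$ with $\mu_w(A)<4J/d$. A single scale $w$ serves for at least $n/(4J)$ columns. Let the sets $A^w$ of these columns be the columns of $\Phi$. Since $A^w\cap B^w\subseteq A^w\cap B$, the bound on the coherence follows from (4). $\square$

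Such a matrix $\Phi$ can be found in time polynomial in $n$ and $t$. It suffices to compute the greedy sequences and test each scale; own subsets need not be listed.

We next compare the result with DeVore's construction [3]. With polynomials of degree at most $\rho<q$ over $\mathbb F_q$, his matrix has $q^2$ rows, $q^{\rho+1}$ columns and coherence $\rho/q$. For fixed $r$ it gives a $d$ disjunct matrix with $d^r$ columns and $O(r^2d^2)$ rows.

**Example 1** Fix $r\ge3$ and $s\ge1$, and let $d$ be large. Suppose that a $d$ disjunct matrix has $d^r$ columns and $t\le(rd/s)^2$ rows. Then $\kappa\le r$, so $J\le J_r:=18+2\log_2(1+r)$. Theorem 1 gives a matrix $\Phi$ with at least $d^r/(4J_r)$ columns and
$$\mu(\Phi)<\frac{4J_rr}{s\sqrt t}.$$
A DeVore matrix with at most $t$ rows and at least this many columns has $q\le rd$. For large $d$ this forces $\rho\ge r-1$, so its coherence is at least $(r-1)/\sqrt t$. Thus $\Phi$ has smaller coherence as soon as $s\ge8J_r$. We do not claim that such a design exists, but the lower bound of [11–13] allows $s$ up to order $\sqrt r$.

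We turn to the inclusive property. For majority matrices the converse holds with a loss of only a factor two.

**Theorem 2** Let $d\ge1$.

1) Every $d$ majority $t\times n$ matrix with $n\ge2$ can be turned, by changing some ones to zeros, into a $t\times n$ matrix with constant column weight and coherence below $1/d$.

2) Every binary matrix with constant column weight and coherence below $1/(2d)$ is $d$ majority.

**Proof** 1) Let the parameters be $z>y$, and perform $d$ steps of the greedy sequence of a column $A$. Then $|U_d|\ge z$ and $\lambda_0+\dots+\lambda_{d-1}\le y$. By (2), $|U_d\cap B|\le y/d$ for every other column $B$. Replace each $A$ by a $z$-subset of its set $U_d$. The new matrix has coherence at most $y/(dz)<1/d$.

2) Let $w$ be the column weight and $\lambda$ the largest intersection of two columns. Take $y=d\lambda$ and $z=w-d\lambda$. Then $y<w/2<z$. $\square$

**Corollary 1** Under the assumptions of Theorem 1, suppose $k=\lfloor d/(8J)\rfloor\ge1$. Then $\Phi$ is $k$ majority. Every $k$ sparse $x\in\mathbb R^{n'}$ is recovered by
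$$x_A=\operatorname{median}\{(\Phi x)_i:i\in A\},$$
where $A$ runs over the columns of $\Phi$.

**Proof** We have $\mu(\Phi)<1/(2k)$, so Theorem 2 applies. Moreover, the other columns in the support of $x$ cover less than half of $A$. On all remaining rows of $A$ we have $(\Phi x)_i=x_A$. $\square$

Median decoding for binary matrices of low coherence is well known; see for example [21]. Corollary 1 makes it available starting from the disjunct property alone.

We now construct codes. If each column of $\Phi$ had exactly one entry in each of a fixed set of equal blocks of rows, as in DeVore's matrix, Hadamard concatenation would suffice. A general matrix has no such blocks. We create them by sampling and repair the few failures with random signs.

**Theorem 3** Let $\Phi$ be a binary $t\times n$ matrix with $n\ge2$, constant column weight $w\ge1$ and coherence at most $\mu$, where $0<\mu<1/3$. Put
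$$g=\frac{\ln n}{\mu^2t},\qquad a=\ln(3+16g).$$
Then for some $m$ with $at\le m\le4at$ there are at least $n/2$ vectors in $\{\pm1\}^m$, any two of which satisfy $|\langle u,v\rangle|\le3\mu m$.

**Proof** Put $L=\lceil w/2\rceil$ and $\gamma=2e^{-a}$. Let $Q$ be the least power of two with $Q\ge2at/w$, and put $m=LQ$. Since $2at/w>1$, we have $Q<4at/w$. Hence $at\le m\le4at$.

For $1\le s\le L$ and $1\le j\le Q$, choose a row $h(s,j)$ uniformly and independently at random. Each column $A$ visits the blocks $s=1,\dots,L$ in order. In block $s$ it selects the first index $j$ for which $h(s,j)$ belongs to $A$ and has not been used by $A$ in an earlier block. It then uses that row. If there is no such index, block $s$ is *empty* for $A$.

Before each block, at least $w/2$ rows of $A$ are unused. Given the earlier blocks, the probability that the block is empty for $A$ is therefore at most
$$\Bigl(1-\frac{w}{2t}\Bigr)^Q\le e^{-a}=\frac\gamma2.$$
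By Markov's inequality, $A$ has at most $\gamma L$ empty blocks with probability at least $1/2$. Fix $h$ so that at least $n/2$ columns have this property, and keep only those columns.

Suppose that $A$ and $B$ select the same index $j$ in block $s$. Then $h(s,j)\in A\cap B$. Different blocks give different rows, because $A$ uses no row twice. So $A$ and $B$ select the same index in at most $\mu w\le2\mu L$ blocks.

Let $H$ be a Hadamard matrix of order $Q$. We define $u_A\in\{\pm1\}^m$ block by block. Where $A$ selects $j$, write the $j$th row of $H$. In an empty block, write independent uniform random signs, using new signs for each column.

Consider two kept columns $A$ and $B$. The rows of $H$ are orthogonal, so the blocks that are empty for neither column contribute between $0$ and $2\mu m$ to $\langle u_A,u_B\rangle$. The other blocks contribute a sum $S$ of at most $2\gamma m$ independent uniform signs. We have $m\ge t$ and $1/\gamma>8g$. Hoeffding's inequality gives
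$$\Pr(|S|>\mu m)\le2\exp\Bigl(-\frac{\mu^2m}{4\gamma}\Bigr)\le2\exp(-2g\mu^2t)=\frac2{n^2}.$$
There are fewer than $n^2/2$ pairs. Hence some choice of the signs gives $|S|\le\mu m$ for all pairs. $\square$

The number $g$ measures the advantage of $\Phi$ over a random matrix. The length grows only by the factor $O(\ln(3+g))$, so an unbounded advantage remains unbounded.

To state the consequences for rates, put
$$J_d=19+2\log_2\Bigl(1+\frac{\ln d}{d^2R_D(d)}\Bigr).$$
Lemma 3 shows that $J_d=O(\ln\ln d)$. For $X\in\{C,M,D\}$ define
$$\alpha_X=\limsup_{d\to\infty}\frac{\ln\bigl(d^2R_X(d)\bigr)}{\ln\ln d},\qquad
\alpha_B=\limsup_{\varepsilon\to0}\frac{\ln\bigl(B(\varepsilon)/\varepsilon^2\bigr)}{\ln\ln(1/\varepsilon)}.$$
All four numbers lie in $[0,1]$. The value $0$ corresponds to the random constructions and the value $1$ to the known upper bounds.

**Theorem 4** For all sufficiently large $d$,
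$$R_C(2d)\le R_M(d)\le R_C(d)\le R_D(d)\le R_C\bigl(\lfloor d/(4J_d)\rfloor\bigr).\tag{8}$$
For every integer $k\ge4$,
$$B(3/k)\ge\frac{R_C(k)}{4\ln\bigl(3+16k^2R_C(k)\bigr)}.\tag{9}$$
Consequently
$$\alpha_C=\alpha_M=\alpha_D\le\alpha_B.$$
Moreover, $\limsup_{d\to\infty}d^2R_X(d)/\ln d$ is positive for all three of $X=C,M,D$ or for none of them.

**Proof** The first two inequalities of (8) are Theorem 2, and the third is the observation of Kautz and Singleton.

For the last inequality, take $d$ disjunct matrices with $t\to\infty$ and $(\ln n)/t\to R_D(d)>0$. Eventually $n\ge2et$ and $J\le J_d$. Apply Theorem 1. The factor $4J$ lost in the number of columns does not affect the rate.

For (9), take a sequence of matrices attaining $R_C(k)$ and apply Theorem 3 with $\mu=1/k$. Then $g\to k^2R_C(k)$. The resulting codes have relative distance at least $(1-3/k)/2$, and their lengths tend to infinity.

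The first three inequalities of (8) give $R_M(d)\le R_C(d)\le R_M(\lfloor d/2\rfloor)$ and $R_C(d)\le R_D(d)$. Hence $\alpha_M=\alpha_C\le\alpha_D$. Now put $k=\lfloor d/(4J_d)\rfloor$. Then
$$d^2R_D(d)\le(d/k)^2\,k^2R_C(k),\qquad d/k=O(J_d).\tag{10}$$
Since $J_d=O(\ln\ln d)$ and $\ln\ln k\sim\ln\ln d$, we get $\alpha_D\le\alpha_C$. By (1), the denominator in (9) is $O(\ln\ln k)$, which gives $\alpha_C\le\alpha_B$.

Finally, suppose that $d^2R_D(d)/\ln d$ is bounded away from zero along a sequence. Then $J_d$ is bounded along it, and (10) transfers the lower bound to $R_C$. The remaining implications follow from the inequalities at the start of the previous paragraph. $\square$

We now apply these results to the optimality of random designs. For $0<p\le\mu<1$, let $R(p,\mu)$ be the optimal rate of binary matrices with constant column weight at most $pt$ and coherence at most $\mu$.

**Theorem 5** As $d\to\infty$, the following implications hold.

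1) If $B(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$, then
$$R_C(d)=\Theta(d^{-2}),\qquad R_M(d)=\Theta(d^{-2}),\qquad R_D(d)=O\bigl((\ln\ln d)^2d^{-2}\bigr).$$

2) Suppose there is a constant $C_0$ such that
$$R(p,\mu)\le\frac{C_0\,\mu^2}{\ln^3(e\mu/p)}\qquad\text{for all }0<p\le\mu<1.\tag{11}$$
Then $R_D(d)=\Theta(d^{-2})$.

**Proof** The lower bounds follow from Lemma 3 and (8).

1) Put $g=k^2R_C(k)$. By (9) and the hypothesis, $g/\ln(3+16g)$ is bounded independently of $k$. Hence $g$ is bounded, that is, $R_C(k)=O(k^{-2})$. The other upper bounds follow from (8).

2) For integers $0\le j<J_d$ put
$$p_j=\frac{32}{2^jd},\qquad\nu_j=\frac{32(1+j\ln2)^{3/2}}{d}.$$
For large $d$ we have $p_j\le\nu_j<1$. Also $\ln(e\nu_j/p_j)\ge1+j\ln2$, so (11) gives
$$R(p_j,\nu_j)\le1024\,C_0/d^2 .$$

Suppose that $R_D(d)>1024\,C_0/d^2$. Take a sequence of $d$ disjunct matrices attaining $R_D(d)$, and apply Lemma 5 to its members with large $t$. List $W$ as $w_0>w_1>\cdots$. There are at most $J_d$ terms, and $w_j\le p_jt$.

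Fix $j$. By (4), the sets $A^{w_j}$ with $\mu_{w_j}(A)\le\nu_j$ form a constant weight matrix of coherence at most $\nu_j$. Since $R(p_j,\nu_j)<R_D(d)$, there are $o(n)$ of them as $t\to\infty$. The number of scales is bounded, so some $A\in\mathcal G$ has $\mu_{w_j}(A)>\nu_j$ whenever $w_j\le|A|$. For this column, (5) gives
$$\frac d4<\frac d{32}\sum_{j\ge0}(1+j\ln2)^{-3/2}\le\frac d{32}\Bigl(1+\frac2{\ln2}\Bigr)<\frac d8,$$
a contradiction. $\square$

Hypothesis (11) would follow if the Gilbert bound for constant weight codes were tight up to a constant, in the form $R(p,\mu)=O(p\mu\ln(e\mu/p))$. It is also close to being necessary, because $R_D(d)=O(d^{-2})$ implies $R(p,\mu)=O(\mu^2)$.

The usual restriction argument carries Theorem 5 over to the complex model.

**Corollary 2** Fix $r\ge2$ and let $d\to\infty$. If $B(\varepsilon)=O(\varepsilon^2)$, then
$$R_M(d;r)=\Theta(d^{-r-1}),\qquad R_D(d;r)=O\bigl((\ln\ln d)^2d^{-r-1}\bigr).$$
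If (11) holds, then $R_D(d;r)=\Theta(d^{-r-1})$. The implied constants depend on $r$.

**Proof** Put $s=\lfloor d/2\rfloor$. In a $(d;r)$ disjunct $t\times n$ matrix, choose $r-1+s$ different columns at random. Keep the rows that have ones in the first $r-1$ chosen columns and zeros in the other $s$. A row with a fraction $\pi$ of ones is kept with probability
$$\pi^{r-1}(1-\pi)^s+O_{d,r}(1/n).$$
The first term is at most $((r-1)/(es))^{r-1}$. So for large $n$, some choice keeps at most $(r/s)^{r-1}t$ rows.

On these rows the unchosen columns form a $d-s$ disjunct matrix. If the original matrix is $(d;r)$ majority, the new one is $d-s$ majority with the same $z$ and $y$. Hence
$$R_X(d;r)\le(r/s)^{r-1}R_X(\lceil d/2\rceil)\qquad(X=D,M).$$
Now apply Theorem 5 and Lemma 3. $\square$

## 4 Conclusions

A $d$ disjunct matrix with $n\ge2et$ columns and $t=O(d^2\ln n)$ rows contains a constant weight sensing matrix of coherence $O(\ln\ln d/d)$, on a fraction $\Omega(1/\ln\ln d)$ of its columns. The sensing matrix is disjunct and inclusive, and it recovers sparse real signals by taking medians. At the level of optimal rates, the three properties studied in [1] are therefore equivalent up to a factor $O(\ln\ln d)$ in the sparsity.

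Such a sensing matrix in turn gives a binary code. So the rate of random pooling designs cannot be improved by a factor much larger than $(\ln\ln d)^2$ unless binary codes exceed the Gilbert–Varshamov rate by an unbounded factor. We have not shown that the factor $\ln\ln d$ is necessary, and we have not proved either hypothesis of Theorem 5.
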